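# A Short Proof of the Complexity Classification for Weak Subgame Perfect Equilibria with ω-Regular Boolean Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based multiplayer games on finite graphs, with pure strategies, in which all players have Boolean objectives of the same classical type. The constrained existence problem asks for a weak subgame perfect equilibrium (weak SPE) in which some given players win and others lose. Brihaye, Bruyère, Goeminne and Raskin proved that it is PSPACE-complete for Reachability and Safety objectives, NP-complete for Co-Büchi, Parity, Muller, Rabin and Streett objectives, P-complete for Explicit Muller objectives, and in NP for Büchi objectives. We give a short proof of this classification, of their fixed parameter tractability results, and of the later result that the Büchi case is P-complete. The proof stops each play at the first vertex that may settle a player's objective. A single polynomial-size certificate then gives NP-membership when checked directly and PSPACE-membership when checked recursively, with no product game and no alternating machine. A single reduction gives all the P and PSPACE lower bounds.

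## 1 Introduction

*Games played on graphs* model the interaction between the components of a reactive system. When each component has its own goal, one looks for equilibria instead of winning strategies. In a *subgame perfect equilibrium* (SPE), no player gains by changing his strategy after any history. In a *weak SPE* [7], this is required only of changes that affect finitely many histories.

A game may have many equilibria, so one asks for an equilibrium with prescribed winners and losers. Brihaye, Bruyère, Goeminne and Raskin [5] classified the complexity of this problem for weak SPEs. Their proof computes a fixpoint on sets of payoffs and extracts a symbolic witness from it. For Reachability and Safety, it passes to an exponentially larger game, whose witness is explored by an alternating Turing machine. Some of the parameterized bounds rely on an algorithm for games with Boolean combinations of Büchi objectives.

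**Main contributions.** We reprove the classification and the parameterized results (Theorems 10, 12 and 13), with three simplifications.

- *Exits replace the product game.* We follow a play only until it may settle some player's objective, and summarize the rest by an equilibrium payoff. Checking that payoff is the same problem, on the same graph, with fewer unsettled players. The NP and PSPACE upper bounds thus have one proof, which computes no fixpoint.
- *One game gives four lower bounds.* The evaluation game of a quantified circuit handles Reachability, Safety, Büchi and Explicit Muller objectives by the same backward induction.
- *One splitting lemma replaces the zero-sum algorithms.* We split the plays into Streett conditions on which the payoff is constant. Counting the pieces settles the Explicit Muller case. For the five NP-complete types, it gives fixed parameter tractability and polynomial time for a fixed number of players at once.

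Beyond elementary graph algorithms, we use only four classical facts: the hardness of SAT, of QBF and of monotone circuit evaluation, and the polynomial-time test for a path satisfying a Streett condition.

**Related work and additional contributions.** Labeling each vertex with the gain that its owner must receive is a known idea. It appears in [6] for quantitative reachability and in [8] for Boolean reachability, in both cases on the product game. The PSPACE algorithm of [6] works through the regions of that game, and is the closest ancestor of our recursion. Labelings are guessed in [4] to obtain NP-membership for SPEs in parity games.

The closest characterization is Brice's weak negotiation function [2]. When there are no exits, our good labelings are his requirements with $\mathrm{wnego}(\lambda)\le\lambda$, and Theorem 7 and its proof are essentially the Boolean case of his Theorem 4.8. That theorem assumes prefix-linear payoffs, which Reachability and Safety do not have in general. Exits are what we add to cover them.

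Restarting a fixed punishment after each deviation goes back to Abreu [1], and also underlies the witnesses of [5]. Players who represent literals and may leave to a sink come from Ummels [13]; see [3] for their use in a QBF reduction for stochastic games. Our SAT reduction and our Büchi subroutine are variants of those of [13].

As a by-product, the parameter dependence for Rabin, Streett and Muller objectives, which is doubly exponential in [5], becomes singly exponential.

**Structure of the paper.** Section 2 fixes the definitions. Section 3 characterizes the payoffs of weak SPEs. Section 4 derives the complexity bounds, and Section 5 concludes.

## 2 Preliminaries

This section presents the games, the equilibria and the decision problem.

**Multiplayer Boolean games.** A *game* $\mathcal G$ has $n$ players and a finite directed graph $(V,E)$ in which every vertex has a successor. Each vertex is owned by one player. *Plays* are infinite paths, and *histories* are nonempty finite paths. Each play $\rho$ has a *payoff* $\mathrm{Gain}(\rho)\in\{0,1\}^n$, and player $i$ *wins* $\rho$ if $\mathrm{Gain}_i(\rho)=1$. Payoffs are ordered componentwise.

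For a payoff $p$ and a vertex $v$, we write $p[v]$ for the component of $p$ that belongs to the owner of $v$. The set of vertices that $\rho$ visits infinitely often is $\mathrm{Inf}(\rho)$.

**Definition 1 (Objectives).** Depending on the type of his objective, a player wins $\rho$ in the following cases.

- *Reachability* (resp. *Safety*), given $F\subseteq V$: $\rho$ visits (resp. avoids) $F$.
- *Büchi* (resp. *Co-Büchi*), given $F\subseteq V$: $\mathrm{Inf}(\rho)$ meets (resp. avoids) $F$.
- *Parity*, given a coloring $\Omega:V\to\mathbb N$: $\max\Omega(\mathrm{Inf}(\rho))$ is even.
- *Muller*, given $\Omega$ and a list $\mathcal F$ of sets of colors: $\Omega(\mathrm{Inf}(\rho))\in\mathcal F$.
- *Explicit Muller*, given a list $\mathcal F$ of sets of vertices: $\mathrm{Inf}(\rho)\in\mathcal F$.
- *Streett*, given pairs $(G_j,R_j)_{1\le j\le k}$ of sets of vertices: for all $j$, if $\mathrm{Inf}(\rho)$ meets $G_j$ then it meets $R_j$.
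- *Rabin*, given such pairs: the Streett condition fails.

All players have objectives of the same type, and the data of player $i$ carry the index $i$. All types except Reachability and Safety are *prefix-independent*: deleting a finite prefix of a play does not change its payoff.

**Solution concepts.** Fix an initial vertex $v_0$. A *strategy profile* $\sigma$ in $(\mathcal G,v_0)$ maps each history from $v_0$ to a successor of its last vertex. Let $g_\sigma(h)$, or simply $g(h)$, be the payoff of the play that begins with $h$ and then follows $\sigma$. The payoff of $\sigma$ is $g_\sigma(v_0)$.

**Definition 2 (Weak SPE).** A *finite deviation* of player $i$ from $\sigma$ is a profile $\sigma'$ that differs from $\sigma$ on finitely many histories, all ending in vertices of $i$. The profile $\sigma$ is a *weak SPE* if $g_{\sigma'}(h)_i\le g_\sigma(h)_i$ for all such $i$ and $\sigma'$ and all histories $h$ from $v_0$. We write $\mathrm{Eq}(\mathcal G,v_0)$ for the set of payoffs of weak SPEs.

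It is known that single moves suffice [7]. We include the argument.

**Proposition 3.** *A profile $\sigma$ is a weak SPE if and only if, for every history $hvw$ from $v_0$ (with $h$ possibly empty),*
$$g(hvw)[v]\ \le\ g(hv)[v].\tag{1}$$

*Proof.* Changing $\sigma$ only at $hv$, so that it plays $w$, yields the payoff $g(hvw)$ from $hv$. Hence (1) is necessary.

Conversely, let $\rho$ begin with a history $h$ and then follow a finite deviation of player $i$. As $h'$ runs through the prefixes of $\rho$ from $h$ onwards, $g(h')_i$ is unchanged by the moves of the other players. By (1), it does not increase at the moves of $i$. It eventually equals $\mathrm{Gain}_i(\rho)$, since $\rho$ eventually follows $\sigma$. So $\mathrm{Gain}_i(\rho)\le g(h)_i$. ∎

**Constraint problem.** We study the following question, whose complexity is summarized in Table 1.

**Definition 4 (Constraint problem).** Given $(\mathcal G,v_0)$ and $x,y\in\{0,1\}^n$, is there $p\in\mathrm{Eq}(\mathcal G,v_0)$ with $x\le p\le y$?

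| Objectives | Complexity |
|---|---|
| Explicit Muller, Büchi | P-complete |
| Co-Büchi, Parity, Muller, Rabin, Streett | NP-complete |
| Reachability, Safety | PSPACE-complete |

*Table 1. The classification of [5]. The Büchi entry, originally "in NP", is given in the sharper form of [10].*

## 3 Characterization

In this section we describe $\mathrm{Eq}(\mathcal G,v_0)$ using one bit per vertex. The description holds for arbitrary Boolean gain functions.

**Exits.** We first isolate the vertices whose visit must be remembered.

**Definition 5 (Exit set).** A set $T\subseteq V$ is an *exit set* if $\mathrm{Gain}(v\rho)=\mathrm{Gain}(\rho)$ for every play $v\rho$ with $v\notin T$.

For prefix-independent objectives we take $T=\emptyset$.

For Reachability and Safety, call player $i$ *active* if $F_i\ne V$. The other players have constant gain, so the union of the sets $F_i$ of the active players is an exit set, and we take it as $T$. For $t\in T$, let $\mathcal G^t$ be obtained by replacing with $V$ every $F_i$ that contains $t$. This changes the payoff of no play from $t$. Hence
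$$\mathrm{Eq}(\mathcal G,t)=\mathrm{Eq}(\mathcal G^t,t),\quad\text{and }\mathcal G^t\text{ has fewer active players than }\mathcal G.\tag{2}$$

**Characterization and good labelings.** Fix an exit set $T$. Let $U$ be the set of vertices reachable from $v_0$ by a path with no vertex in $T$; it is empty if $v_0\in T$. All successors of vertices of $U$ lie in $U\cup T$.

**Definition 6 (Scenario, good labeling).** A *scenario* from $w\in U\cup T$ is a pair $(\pi,p)$, where $\pi$ is a path from $w$ and $p$ is a payoff, such that either

- $\pi\in U^\omega$ and $p=\mathrm{Gain}(\pi)$, or
- $\pi\in U^*t$ for some $t\in T$, and $p\in\mathrm{Eq}(\mathcal G,t)$.

Given a *labeling* $\lambda:U\to\{0,1\}$, the scenario is *$\lambda$-consistent* if $p[v]\ge\lambda(v)$ for every $v\in U$ on $\pi$. Let $P_\lambda(w)$ be the set of payoffs of $\lambda$-consistent scenarios from $w$.

The labeling $\lambda$ *deters* an edge $(v,w)$ with $v\in U$ if some $p\in P_\lambda(w)$ has $p[v]\le\lambda(v)$. It is *good* if it deters all such edges.

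Thus the owner of $v$ receives at least $\lambda(v)$ if he complies, and can be held to at most $\lambda(v)$ if he deviates.

**Theorem 7 (Characterization).** *For every game and every exit set, $p\in\mathrm{Eq}(\mathcal G,v_0)$ if and only if $p\in P_\lambda(v_0)$ for some good labeling $\lambda$.*

*Proof.* Every history from $v_0$ either lies in $U^+$ or has a unique prefix $ht$ with $h\in U^*$ and $t\in T$. Deleting a prefix in $U^*$ does not change payoffs. By Proposition 3, a profile $\sigma$ is therefore a weak SPE if and only if

- (a) inequality (1) holds whenever $hv\in U^+$, and
- (b) after each history $ht\in U^*T$, the profile $\sigma$ continues as a weak SPE of $(\mathcal G,t)$.

The continuation in (b) has payoff $g(ht)$.

(⇒) Let $\sigma$ be a weak SPE with payoff $p$. For $v\in U$, put
$$\lambda(v)=\min\{\,g(hv)[v] : hv\in U^+\text{ is a history from }v_0\,\}.$$
Take a history $hw$ with $h\in U^*$, and follow $\sigma$ from it until $T$ is met, or forever if it never is. The path traced from $w$, with the payoff $g(hw)$, is a scenario; if the path is finite, this uses (b). It is $\lambda$-consistent because $g$ is constant along the way. So $g(hw)\in P_\lambda(w)$, and in particular $p\in P_\lambda(v_0)$.

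Given an edge $(v,w)$ with $v\in U$, choose $hv$ attaining the minimum. Then $g(hvw)\in P_\lambda(w)$, and $g(hvw)[v]\le\lambda(v)$ by (a). So $\lambda$ is good.

(⇐) Choose a $\lambda$-consistent scenario $s_0$ from $v_0$ with payoff $p$. For each edge $(v,w)$ with $v\in U$, choose a $\lambda$-consistent scenario $s_{v,w}$ from $w$ that gives at most $\lambda(v)$ to the owner of $v$.

The profile $\sigma$ follows the path of a *current scenario*, initially $s_0$. If, before $T$ is met, a move $(v,w)$ other than the prescribed one is made, then $s_{v,w}$ becomes current. When $T$ is first met, say at $t$, the current scenario has ended and its payoff $q$ lies in $\mathrm{Eq}(\mathcal G,t)$. From then on, $\sigma$ plays a weak SPE of $(\mathcal G,t)$ with payoff $q$.

Condition (b) holds by construction. For $h\in U^*$, the payoff $g(hw)$ is that of the scenario current at $hw$, so $\sigma$ has payoff $p$. In (a), equality holds if $w$ is the prescribed move. Otherwise
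$$g(hvw)[v]\le\lambda(v)\le g(hv)[v],$$
by the choice of $s_{v,w}$ and the consistency of the scenario current at $hv$. ∎

**Example 8.** Player 1 owns $v_0$, which has a self-loop and an edge to $t$. Player 2 owns $t$ and its two successors $a$ and $b$, which are sinks. The Reachability targets are $F_1=\{a\}$ and $F_2=\{t\}$, so $T=\{t,a\}$ and $U=\{v_0\}$. Player 2 is indifferent at $t$, hence $\mathrm{Eq}(\mathcal G,t)=\{(0,1),(1,1)\}$. The scenarios $(v_0^\omega,(0,0))$ and $(t,(0,1))$ show that $\lambda(v_0)=0$ is good. Therefore $\mathrm{Eq}(\mathcal G,v_0)=\{(0,0),(0,1),(1,1)\}$.

**Remark 9 (The Remove-Adjust fixpoint).** Theorem 7 also yields the fixpoint theorem of [5] for prefix-independent gains, although we do not need it. That procedure starts with the set $\mathbf P(v)$ of payoffs of all plays from $v$, and repeats two steps while the first one applies.

- *Remove* picks an edge $(v,w)$ and $p\in\mathbf P(v)$ with $p[v]<q[v]$ for all $q\in\mathbf P(w)$, and deletes $p$ from $\mathbf P(v)$.
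- *Adjust* then keeps $p$ in $\mathbf P(u)$ only if some play from $u$ with payoff $p$ visits only vertices that carry $p$.

The theorem states that, at the end, $p\in\mathrm{Eq}(\mathcal G,v_0)$ if and only if $p\in\mathbf P(v_0)$ and $\mathbf P(v)\neq\emptyset$ for all $v$ reachable from $v_0$.

To see this, take $T=\emptyset$. Let $\lambda$ be good with $p\in P_\lambda(v_0)$, so that $P_\lambda(v)\ne\emptyset$ for all $v\in U$. The inclusions $P_\lambda(v)\subseteq\mathbf P(v)$ hold initially. Remove preserves them because $\lambda$ deters every edge, and Adjust preserves them because suffixes of consistent plays are consistent.

Conversely, suppose the final sets are nonempty on $U$, and put $\lambda(v)=\min\{q[v]:q\in\mathbf P(v)\}$. Initially and after each Adjust, every $q\in\mathbf P(u)$ is the payoff of a play from $u$ whose vertices all carry $q$. Hence $\mathbf P(u)\subseteq P_\lambda(u)$ for $u\in U$. Since Remove no longer applies, $\lambda$ is good.

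## 4 Complexity of the constraint problem

We first treat the NP-complete and PSPACE-complete cases, where it is enough to guess a good labeling. We then compute the least good labeling, which gives the polynomial and parameterized bounds. All reductions are computable in logarithmic space.

**Complexity classes of the constraint problem.** The central part of the classification is the following.

**Theorem 10.** *The constraint problem is PSPACE-complete for Reachability and Safety objectives. It is NP-complete for Co-Büchi, Parity, Muller, Rabin and Streett objectives, and in NP for Büchi objectives.*

*Proof of the upper bounds.* By Theorem 7, an instance is positive if and only if it has a *certificate* made of

- a labeling $\lambda$,
- a $\lambda$-consistent scenario from $v_0$ with payoff between $x$ and $y$, and
- for each edge $(v,w)$ with $v\in U$, a $\lambda$-consistent scenario showing that the edge is deterred.

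These scenarios can be taken of polynomial size, since consistency is preserved when we keep the payoff and visit only a subset of the vertices. A finite path can be made simple. An infinite path $\pi$ can be replaced by a simple path to $\mathrm{Inf}(\pi)$ through vertices of $\pi$, followed by the repetition of a closed walk of length at most $|V|^2$ that visits exactly $\mathrm{Inf}(\pi)$. This keeps the payoff, because for all our objectives the payoff of $\pi\in U^\omega$ depends only on $\mathrm{Inf}(\pi)$. For Reachability and Safety it is even constant.

A certificate can thus be checked in polynomial time, apart from its claims $p\in\mathrm{Eq}(\mathcal G,t)$ with $t\in T$. For prefix-independent objectives there are no such claims, so the problem is in NP.

For Reachability and Safety, enumerate the candidate certificates. Decide each claim by a recursive call on $(\mathcal G^t,t)$ with $x=y=p$. By (2), this is correct and each call has fewer active players than its parent. With no active player, $T$ is empty and no call is made. So there are at most $n+1$ levels, each storing an instance on the same graph and one candidate certificate. The problem is in PSPACE. ∎

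*Proof of NP-hardness.* Let $\varphi$ be a CNF formula with at least one variable. We build a Co-Büchi game. Its vertices are the literals, an initial vertex $s$, and a sink $\bot$ with a self-loop. Each literal $\ell$ has edges $s\to\ell$, $\ell\to s$ and $\ell\to\bot$. The players are as follows.

- Player $0$ owns $s$ and $\bot$, and $F_0=\emptyset$.
- For each literal $\ell$, player $\ell$ owns the vertex $\ell$, and $F_\ell=\{\neg\ell\}$.
- For each clause $c$, player $c$ owns only an isolated vertex with a self-loop, and $F_c$ is the set of literals of $c$.

The constraint is that all clause players lose.

Let $\rho$ be the play produced by a weak SPE that meets the constraint. Then $\mathrm{Inf}(\rho)$ meets every clause. If $\rho$ visits $\ell$, then player $\ell$ wins $\rho$ by (1), since he would win by moving to $\bot$. Hence $\neg\ell\notin\mathrm{Inf}(\rho)$. The literals in $\mathrm{Inf}(\rho)$ therefore extend to a satisfying assignment.

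Conversely, the labeling $\lambda\equiv1$ is good, because from every vertex of $U$ some play reaches $\bot$ and is won by everybody. Given a satisfying assignment, the play that cycles via $s$ through exactly the true literals is $\lambda$-consistent, and all clause players lose it. Theorem 7 gives the required weak SPE.

Finally, a Co-Büchi set $F$ is expressed by the Rabin pair $(V,F)$ and by the Streett pair $(F,\emptyset)$. Coloring $F$ with 3 and the other vertices with 2 expresses it as a Parity objective, and as a Muller objective with $\mathcal F=\{\{2\}\}$. ∎

For the remaining lower bounds, a *quantified circuit* is an expression $\Phi=Q_1z_1\cdots Q_mz_m\,C$. Here each $Q_k$ is a quantifier, and $C$ is a circuit of $\wedge$-gates and $\vee$-gates whose inputs are literals over the $z_k$ or constants $\top,\bot$. Deciding whether $\Phi$ is true is PSPACE-hard [12]. For $m=0$ it is monotone circuit evaluation, which is P-hard [11]. The next lemma therefore completes the proof of Theorem 10.

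**Lemma 11.** *The truth of quantified circuits reduces to the constraint problem for Reachability objectives and for Safety objectives. For $m=0$, it also reduces to the problem for Büchi objectives and for Explicit Muller objectives.*

*Proof.* The vertices are $q_1,\dots,q_m$, the gates, two vertices $\ell$ and $\ell?$ for each literal $\ell$, and two sinks $\top,\bot$ with self-loops. Write $q_{m+1}$ for the output gate. The initial vertex is $q_1$, and the edges are
$$q_k\to z_k\to q_{k+1},\qquad q_k\to\neg z_k\to q_{k+1},\qquad \ell?\to\top,\qquad \ell?\to\bot,$$
together with an edge from each gate to each of its inputs. A literal input $\ell$ is represented by $\ell?$, and a constant input by the corresponding sink.

The players are $\exists$, $\forall$ and one player per literal. Player $\forall$ owns the universal $q_k$ and the $\wedge$-gates, player $\ell$ owns $\ell?$, and player $\exists$ owns the rest. The constraint is that $\exists$ wins. The objectives are:

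| Type | $\exists$ | $\forall$ | $\ell$ |
|---|---|---|---|
| Reachability | $\{\top\}$ | $\{\bot\}$ | $\{\ell,\bot\}$ |
| Safety | $\{\bot\}$ | $\{\top\}$ | $\{\ell,\top\}$ |
| Büchi ($m=0$) | $\{\top\}$ | $\{\bot\}$ | – |
| Explicit Muller ($m=0$) | $\{\{\top\}\}$ | $\{\{\bot\}\}$ | – |

The graph is acyclic apart from the loops at the sinks. In all four cases, $\exists$ wins exactly the plays ending in $\top$, and $\forall$ wins exactly those ending in $\bot$. Player $\ell$ is indifferent between the sinks if the vertex $\ell$ was visited, and otherwise wins exactly at $\bot$. We use nothing else about the objectives.

Give each history a truth value by backward induction. A history ending in a sink has the value of that sink. A history ending in $\ell?$ is true if and only if it visited $\ell$. Any other history has the disjunction of the values of its one-step extensions if $\exists$ is to move, and their conjunction if $\forall$ is. The history $q_1$ then has the value of $\Phi$.

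Suppose that $\Phi$ is true. Every history has a one-step extension of the same value, and we let $\sigma$ always choose one. Then $\sigma$ leads from true histories to $\top$ and from false ones to $\bot$. We check (1).

- If $\exists$ is to move and loses, the history is false, and so are all its one-step extensions.
- If $\forall$ is to move and loses, the history is true, and so are all its one-step extensions.
- At $\ell?$, player $\ell$ wins if the history is false and is indifferent if it is true.

So $\sigma$ is a weak SPE in which $\exists$ wins.

Suppose that $\Phi$ is false. By backward induction, every weak SPE leads from every false history to $\bot$. At $\ell?$, inequality (1) forces the move to $\bot$. Player $\exists$ has only false extensions. Player $\forall$ has a false extension, from which he wins, so he wins by (1). Hence $\exists$ loses in every weak SPE. ∎

**Fixed parameter tractability and the polynomial cases.** Two statements remain. Below, $N$ is the size of the instance, $k_i$ is the number of pairs of player $i$, and $d_i$ is the number of colors he uses.

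**Theorem 12.** *The constraint problem is P-complete for Explicit Muller objectives and for Büchi objectives.*

**Theorem 13.** *The constraint problem can be solved in time $K\cdot N^{O(1)}$, where*

- *$K=4^n$ for Reachability and Safety objectives,*
- *$K=2^n$ for Büchi, Co-Büchi and Parity objectives,*
- *$K=\prod_i(k_i+1)$ for Rabin and Streett objectives,*
- *$K=\prod_i(d_i|\mathcal F_i|+1)$ for Muller objectives.*

*In particular, it is fixed parameter tractable in the quantities that occur in $K$, and polynomial for every fixed $n$.*

Both upper bounds use the following *decision algorithm*.

1. Start with $\lambda\equiv0$.
2. While some edge $(v,w)$ with $v\in U$ is not deterred, set $\lambda(v)=1$ if $\lambda(v)=0$, and reject otherwise.
3. Accept if and only if some $p\in P_\lambda(v_0)$ satisfies $x\le p\le y$.

**Time complexity of the decision algorithm.** Each test above is a *query*: does $P_\lambda(w)$ contain a payoff between two given bounds? There are at most $|V|$ increments, hence $O(|V|\cdot|E|)$ queries.

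**Lemma 14.** *If step 2 rejects, then $\mathrm{Eq}(\mathcal G,v_0)=\emptyset$. Otherwise $\mathrm{Eq}(\mathcal G,v_0)=P_\lambda(v_0)$ for the final $\lambda$.*

*Proof.* Let $\mu$ be a good labeling. If $\lambda\le\mu$, then $P_\mu(w)\subseteq P_\lambda(w)$ for all $w$. An edge $(v,w)$ that $\lambda$ does not deter must then have $\lambda(v)<\mu(v)$. So step 2 preserves $\lambda\le\mu$, and it rejects only if no good labeling exists. If it does not reject, the final $\lambda$ is good, and $P_\lambda(v_0)$ contains $P_\mu(v_0)$ for every good $\mu$. Theorem 7 concludes. ∎

Let $H_{\lambda,p}$ be the subgraph induced by $\{v\in U:\lambda(v)\le p[v]\}$. A scenario with payoff $p$ is $\lambda$-consistent exactly when its vertices in $U$ lie in $H_{\lambda,p}$. A query is therefore a path problem once the payoff is fixed.

To fix the payoff, we use a *cover*: a list of Streett conditions, each tagged with a payoff, such that every play satisfies some condition of the list, and every play satisfying a condition has its tag as payoff.

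**Lemma 15.** *For the prefix-independent types of Theorem 13, a cover with at most $K$ conditions, each of polynomial size, can be computed in time $K\cdot N^{O(1)}$. For Explicit Muller objectives, a cover can be computed in polynomial time.*

*Proof.* The Büchi and Co-Büchi conditions on $F$ are the Streett pairs $(V,F)$ and $(F,\emptyset)$. A conjunction of Streett conditions is a Streett condition. For the first claim, it thus suffices to split each player's objective into conditions on which his gain is constant, and to take all conjunctions of one condition per player.

*Büchi, Co-Büchi, Parity.* The objective and its complement are both Streett conditions. For Parity, use the pairs $(\Omega^{-1}(c),\{v:\Omega(v)>c\})$, with $c\in\Omega(V)$ odd for the objective and even for its complement.

*Rabin, Streett.* Take the Streett condition given by the $k$ pairs, and the $k$ conditions "$\mathrm{Inf}(\rho)$ meets $G_j$ and avoids $R_j$".

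*Muller.* Ask of each of the $d$ colors in turn whether it occurs infinitely often, and stop early if the answers agree with no member of $\mathcal F$. This binary decision tree has at most $|\mathcal F|$ internal nodes at each of $d$ depths, hence at most $d|\mathcal F|+1$ leaves. Each leaf is a conjunction of Büchi and Co-Büchi conditions. It either determines $\Omega(\mathrm{Inf}(\rho))$ or shows that this set is not in $\mathcal F$.

For Explicit Muller objectives, build this tree only once, with the vertices as colors and $\mathcal F=\bigcup_i\mathcal F_i$. Each of its at most $|V|\cdot|\mathcal F|+1$ leaves determines the gains of all players. ∎

*Proof of Theorems 12 and 13.* Lemma 11 gives P-hardness. By Lemma 14, it remains to answer the queries.

*Using a cover.* We have $p\in P_\lambda(w)$ if and only if $H_{\lambda,p}$ has an infinite path from $w$ that satisfies some condition tagged $p$. Given a finite graph, a vertex and a list of Streett pairs, the existence of such a path is decidable in polynomial time [9]. A query needs at most one such test per condition. By Lemma 15, this proves Theorem 12 for Explicit Muller objectives and Theorem 13 for the prefix-independent types.

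*Reachability and Safety.* Consider the at most $2^n$ games $\mathcal G'$ obtained by replacing some of the sets $F_i$ with $V$. Using Lemma 14, tabulate $\mathrm{Eq}(\mathcal G',v)$ for all $\mathcal G'$ and $v$, in increasing order of the number of active players. By (2), the sets needed at the exits are already in the table.

To test whether $p\in P_\lambda(w)$, search for a path from $w$ through $H_{\lambda,p}$ to an exit whose set contains $p$. If $p$ is the common payoff of the plays in $U^\omega$, search also for an infinite path from $w$ in $H_{\lambda,p}$. Trying all $p$, each table entry costs $2^nN^{O(1)}$ time, and the whole table costs $4^nN^{O(1)}$.

*Büchi objectives in polynomial time.* Let $x'$ and $y'$ be the bounds of the query. For each $z\in U$, start with $p=y'$ and proceed as follows.

- Delete from $H_{\lambda,p}$ the sets $F_i$ with $p_i=0$. If $z$ lies on no cycle of the remaining graph, give up on $z$.
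- Otherwise, let $C$ be the strongly connected component of $z$ in that graph, and replace $p$ by the payoff of a play with $\mathrm{Inf}=C$. Repeat until $p$ no longer changes.

The payoff $p$ can only decrease, so there are at most $n+1$ rounds. Answer yes if, for some $z$, the final $p$ satisfies $x'\le p$ and $z$ is reachable from $w$ in $H_{\lambda,p}$.

In that case, going to $z$ and then touring $C$ forever is a consistent play with payoff $p$, and $x'\le p\le y'$. Conversely, let $\pi$ be a consistent play from $w$ with payoff $q$ between $x'$ and $y'$, and take $z\in\mathrm{Inf}(\pi)$. If $q\le p$, then $\pi$ lies in $H_{\lambda,p}$ and $\mathrm{Inf}(\pi)\subseteq C$, so $q\le p$ still holds after the round. Hence the procedure answers yes. ∎

## 5 Conclusion and future work

The classification of Table 1 follows from one characterization, two reductions and one greedy algorithm. The proof also shows where the PSPACE cases differ from the NP cases. The certificates are the same, but for Reachability and Safety they contain claims about games with fewer active players, nested to depth at most $n$.

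We have treated weak SPEs only, and have not revisited the side results of [5] on SPEs and on the memory of strategies. It would be interesting to know whether exits also shorten the proofs for SPEs with Safety objectives, where infinitely many deviations matter, and for quantitative reachability [6], where payoffs are unbounded.
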